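# The price of mean field: sharp prediction guarantees for spike-and-slab variational inference under arbitrary correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational inference with spike-and-slab factors is often used to predict from strongly correlated variables, where it approximates the posterior poorly. I determine how much predictive accuracy this can cost. Consider a correctly specified Gaussian linear model with standardized predictors, a Gaussian slab, and known hyperparameters. Let $\varepsilon\le 1/2$ be the prior inclusion probability and $\tau$ the signal-to-noise ratio of one included variable. Over all dimensions and all correlation matrices, the worst ratio of the prediction risk of the optimal variational mean to the exact Bayes risk is, up to universal constants,

$$(1+\tau)^{3/2}\left(1+\min\left\{\tau,\ \frac{\log(1/\varepsilon)}{\log(2+\tau)}\right\}\right).$$

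The upper bound also holds at every iterate of coordinate ascent from a specified ridge initialization. For all finite Gaussian scale mixture priors whose components have signal-to-noise ratio at most $\tau$, the ratio is at most $20(1+\tau)^{5/2}$, and at most $1+8\tau$ if $\tau\le1/2$. For the usual auxiliary variable scheme, the worst ratio diverges as the spike variance vanishes. Finally, whitening and tempering the likelihood reduces the ratio at the global optimum to $O(\log((2+\tau)/\varepsilon))$.

## 1 Introduction

Mean field variational inference (VI) replaces a posterior by the product distribution that maximizes the evidence lower bound (ELBo). In sparse regression, a successful choice is to give each coefficient its own spike-and-slab factor [2]. Spence [14] explained why this remains tractable: mixtures of non-overlapping exponential families are exponential families, and they can inherit conjugacy. In simulations from the LDpred model for polygenic scores [15], this scheme matched the accuracy of Markov chain Monte Carlo, while a scheme with auxiliary indicator variables did not.

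Those simulations used Wishart matrices, in which all pairwise correlations are small. Real genotypes are tightly linked, and the posterior is then far from any product distribution. The working view, stated for example by Kim et al. [8], is that this harms variable selection but has little effect on prediction. Ray and Szabó [13, Appendix A.5] point out that the behavior of VI under general correlated designs is not well understood.

Existing theory does not settle the matter. Contraction theorems give rates of order $s\log P$ for an $s$-sparse truth among $P$ variables, often under compatibility conditions [7, 9, 13]. Under strong correlation the Bayes risk can be far smaller than $s$, so these rates do not compare VI with the posterior it replaces. Mukherjee and Sen [10] prove leading-order accuracy of mean field when the off-diagonal part of the Gram matrix is small in Frobenius norm. Qiu [12] computes its asymptotic error for i.i.d. Gaussian designs when the variational objective is convex. Chandrasekaran, Meka and Stavropoulos [3] treat nearly arbitrary designs with random supports, but study a different estimator and do not compare it with the Bayes risk.

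Here I study the ratio of the prediction risk of VI to the Bayes risk on the same design, maximized over designs. I call this the *price* of a scheme. It is a Bayesian analogue of risk inflation [5]. The main result gives the order of the price in the LDpred model for every signal strength and every inclusion probability up to $1/2$. To my knowledge, it was not previously known that the price is finite. The result supports the working view when individual effects are weak, and shows that it can fail by a polynomial factor when they are strong.

Section 2 sets up the problem and gives an example. Section 3 states the main theorems, and Section 4 treats two other schemes. All proofs are in the Appendix.

## 2 A Motivating Example

The LDpred model is

$$\beta_j\overset{\text{i.i.d.}}{\sim}(1-\varepsilon)\delta_0+\varepsilon\,\mathcal N(0,\sigma_1^2),\qquad \hat\beta\mid\beta\sim\mathcal N(\mathbf X\beta,\sigma_e^2\mathbf X),$$

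where $\mathbf X$ is a $P\times P$ correlation matrix, possibly singular. Put $\tau=\sigma_1^2/\sigma_e^2$ and choose units so that $\sigma_1^2=1$. If $A$ is an $n\times P$ matrix with $A^TA=\tau\mathbf X$, the model is equivalent to

$$y=A\beta+w,\qquad w\sim\mathcal N(0,I_n), \tag{1}$$

with sufficient statistic $\hat\beta=A^Ty/\tau$. The prediction risk of an estimator $m$ is

$$R(m)=\mathbb E\|A(m-\beta)\|^2,$$

averaged over $\beta$ and $w$. Up to scale, this is the mean squared error of the polygenic score in a population with genotype correlations $\mathbf X$. The posterior mean attains the smallest possible value, $R_{\rm Bayes}$.

Let $a_j$ be the $j$th column of $A$, let $d_j=\|a_j\|^2$, and let $\pi_j$ be the prior on $\beta_j$. Up to a constant, the negative ELBo of a product distribution $q$ with mean $m$ is

$$\tfrac12\|y-Am\|^2+\sum_j\Big[\mathrm{KL}(q_j\|\pi_j)+\tfrac12d_j\mathrm{Var}(q_j)\Big].$$

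Optimizing each factor with its mean held fixed leaves a penalized regression [8, 10, 12]:

$$F(m)=\tfrac12\|y-Am\|^2+\sum_j\rho_j(m_j),\qquad \rho_j(0)=0. \tag{2}$$

In the LDpred model the optimal factors are spike-and-slab distributions, so this is exactly the scheme of [2, 14]. Writing $\mathrm{kl}$ for the divergence between Bernoulli distributions, its penalty is

$$\rho(m)=\min_{0\le\alpha\le1}\left\{\mathrm{kl}(\alpha\|\tilde\varepsilon)+\frac{1+\tau(1-\alpha)}{2\alpha}\,m^2\right\},\qquad \tilde\varepsilon=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)\sqrt{1+\tau}}. \tag{3}$$

Here $\alpha$ is the variational inclusion probability, and $\alpha=0$ is allowed only when $m=0$.

Now suppose there are two large groups of variants, perfectly correlated within groups and almost perfectly correlated between them. The design has rank two, so $R_{\rm Bayes}\le2$. Each group contains many causal variants, so the right procedure is essentially ridge regression with prior variance $\varepsilon$.

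VI also spreads its estimate thinly over each group. But near zero the penalty (3) is a ridge penalty with variance $\tilde\varepsilon/(1+\tau(1-\tilde\varepsilon))$, which is too small by a factor of order $(1+\tau)^{3/2}$. Each variant is charged for its uncertainty as though its neighbors could not compensate for it. As a result, VI over-shrinks the contrast between the groups. At $\varepsilon=0.01$ and $\tau=20$, one of the settings in [14], Appendix C.2 shows that its risk can exceed $12R_{\rm Bayes}$.

In this example the expected KL divergence from the VI solution to the posterior grows at least linearly in $P$, while the Bayes risk stays bounded. A general comparison with the Bayes risk therefore cannot rest on that divergence being small.

## 3 The price of mean field

The first result covers a wider class of priors, including the adaptive shrinkage priors of [8]. In model (1), let the columns be nonzero and let the coefficients be independent, with

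$$\beta_j\mid v_j\sim\mathcal N(0,v_j),\qquad v_j\sim G_j,\qquad d_jv_j\le\tau. \tag{4}$$

Each $G_j$ is supported on finitely many nonnegative values and has mean $\bar v_j>0$. Put $\kappa=(1+\tau)^{3/2}$ and define

$$m^{\rm init}=\arg\min_m\Big\{\tfrac12\|y-Am\|^2+\sum_j\frac{\kappa\, m_j^2}{2\bar v_j}\Big\}.$$

**Theorem 1.** *Assume (1) and (4). For every design $A$, every estimator $\hat m$ with $F(\hat m)\le F(m^{\rm init})$ satisfies*

$$R(\hat m)\le20(1+\tau)^{5/2}R_{\rm Bayes}.$$

*If $\tau\le1/2$, then also $R(\hat m)\le(1+8\tau)R_{\rm Bayes}$.*

The hypothesis holds for the mean of any global maximizer of the ELBo. It also holds at every iterate of coordinate ascent started from the best product distribution with mean $m^{\rm init}$. That starting point requires one ridge regression and $P$ scalar equations, so the guarantee does not depend on solving a non-convex problem.

For the LDpred model, define the price

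$$\Gamma(\tau,\varepsilon)=\sup_{P,\,\mathbf X}\frac{R(\hat m)}{R_{\rm Bayes}},$$

where $\hat m$ is the mean of a global maximizer of the ELBo. Ties may be broken by any measurable rule.

**Theorem 2.** *There is a universal constant $C$ such that, for all $\tau>0$ and $0<\varepsilon\le1/2$,*

$$C^{-1}(1+\tau)^{3/2}\,\Phi\ \le\ \Gamma(\tau,\varepsilon)\ \le\ C(1+\tau)^{3/2}\,\Phi,\qquad \Phi=1+\min\left\{\tau,\frac{\log(1/\varepsilon)}{\log(2+\tau)}\right\}.$$

*The upper bound holds for every estimator covered by Theorem 1. Global maximizers also satisfy, on every design,*

$$R(\hat m)\le C\,\Phi\,\log\Big(\frac{2+\tau}{\varepsilon}\Big)\,\varepsilon P. \tag{5}$$

The two factors in the price have different causes. The factor $(1+\tau)^{3/2}$ is the over-shrinkage of Section 2. The factor $\Phi$ comes from the way VI reacts to it. Over-shrinkage leaves signal in the residual, and VI can recover that signal by including null variants that are slightly correlated with it. It selects those with the most extreme noise, and each then adds an error of order $\log(1/\varepsilon)$.

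For fixed $\varepsilon$ the price grows like $\tau^{3/2}$. For very small $\varepsilon$ it is of order $(1+\tau)^{5/2}$, so the exponent in Theorem 1 is optimal. Ridge regression with the true prior variances has price at most $2+\tau$ (Lemma 3). For strong effects, VI thus has a worse price than a method that ignores sparsity. By (5), however, the loss is only polylogarithmic on designs whose Bayes risk is at least of the order of the number of causal variants.

The upper bounds compare VI with an oracle that knows the variances $v_j$. After projecting out the directions that this oracle can resolve, the remaining columns are short on average. The penalty of a scale mixture increases with column length, so the original penalty is strong enough to control overfitting in the projected problem. The large constant in the KL divergence never enters the argument.

## 4 Other VI schemes

### 4.1 Auxiliary variables

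The naive scheme in [14] replaces the spike by $\mathcal N(0,\sigma_0^2)$ and uses separate factors for each coefficient and its indicator. Spence showed that for $P=1$ it approaches hard thresholding as $\sigma_0^2\downarrow0$. Under correlation its price diverges, however weak the effects are.

**Theorem 3.** *Let the data follow the LDpred model with $\sigma_1^2=1$, and fix $\tau>0$ and $0<\varepsilon\le1/2$. For all sufficiently small $\sigma_0^2$, the price of the globally optimized auxiliary variable scheme is at least $\varepsilon/(16\sigma_0^2)$.*

### 4.2 Whitening by a draw from the prior

The polynomial price can be removed without changing the variational family. Draw pilot variances $v_j'\sim G_j$, independently of each other and of the data. Put $V'=\mathrm{diag}(v')$ and $B'=I+AV'A^T$. Run mean field VI with the original prior and the working likelihood $y\sim\mathcal N(A\beta,2B')$. If $\hat m$ is the variational mean, report

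$$m^{\rm w}=\hat m+V'A^TB'^{-1}(y-A\hat m).$$

This integrates out a random effect, as in sparse linear mixed models [17], and tempers the likelihood [1, 16]. The coordinate updates keep their closed form. Only summary statistics are needed, because $A^TB'^{-1}=(I+A^TAV')^{-1}A^T$.

**Theorem 4.** *Assume (1) and (4), and suppose every nonzero atom of every $G_j$ has probability at least $\varepsilon$. If the working ELBo is maximized globally, then on every design*

$$R(m^{\rm w})\le C\min\Big\{1+\tau,\ \log\frac{2+\tau}{\varepsilon}\Big\}R_{\rm Bayes},$$

*where $C$ is universal and the risk also averages over the pilot variances.*

## 5 Discussion

When sparsity is treated exactly and the signal per variable is bounded, correlation costs mean field VI only a bounded factor in prediction risk. That factor tends to one as the effects become weak, uniformly over designs. For strong effects, Theorem 2 gives its exact order in the LDpred model.

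These results assume a correct prior with known hyperparameters. They do not cover fitting the hyperparameters by maximizing the ELBo, or using a mismatched reference panel. They also make no claim about inclusion probabilities or credible sets. The lower bounds use large designs with repeated columns, and I have not optimized the constants, so they should not be read as estimates of the loss on real data. Finally, Theorem 4 requires a global optimum, and I do not know whether an efficient algorithm attains its logarithmic bound.

## Broader Impact

This work is theoretical. Its guarantees apply to the population described by $\mathbf X$ and give no assurance that a polygenic score will transfer to other populations.

## A Analysis of the mean field objective

Throughout, $C$ denotes a universal constant and $f^*(h)=\sup_m\{hm-f(m)\}$. I use the Gibbs inequality $\mathbb E_qf-\mathrm{KL}(q\|\mu)\le\log\int e^f\,\mathrm d\mu$, which holds for any finite measure $\mu$.

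Fix a coordinate and drop its index. Let $v_{\max}$ be the largest atom of $G$. For $d>-1/v_{\max}$, define

$$\Omega(d)=-\log\mathbb E_{b\sim\pi}e^{-d\,b^2/2}=-\log\mathbb E_G(1+dv)^{-1/2},\qquad \pi^{(d)}=e^{\Omega(d)-d\,b^2/2}\,\pi,$$

$$\psi(h;d)=\log\mathbb E_{\pi^{(d)}}e^{hb},\qquad \rho(m;d)=\psi^*(m;d)-\tfrac12d\,m^2.$$

The function $\Omega$ is concave, with $\Omega'(d)=\psi''(0;d)/2$ and $\Omega'(0)=\bar v/2$. By the Gibbs inequality,

$$\min_{q:\ \mathbb E_qb=m}\Big\{\mathrm{KL}(q\|\pi)+\tfrac12d\,\mathrm{Var}(q)\Big\}=\Omega(d)+\rho(m;d). \tag{6}$$

The minimizer is $q\propto e^{hb}\pi^{(d)}$, where $h$ is the unique solution of $\psi'(h;d)=m$. The penalty in (2) is therefore $\rho_j=\rho(\cdot\,;d_j)$.

In the LDpred model, $\psi(h;\tau)=\log(1-\tilde\varepsilon+\tilde\varepsilon e^{h^2/(2(1+\tau))})$. Formula (3) follows from the minimax theorem and the identity

$$\max_{0\le\alpha\le1}\{\alpha x-\mathrm{kl}(\alpha\|\tilde\varepsilon)\}=\log(1-\tilde\varepsilon+\tilde\varepsilon e^x)\le\tilde\varepsilon e^x. \tag{7}$$

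For $\varepsilon\le1/2$, note that $\tilde\varepsilon\le\varepsilon$ and $\varepsilon\le\tilde\varepsilon\sqrt{1+\tau}\le2\varepsilon$.

**Lemma 1.**

*(a) $\rho(m;d)$ is nondecreasing in $d$.*

*(b) If $0\le dv_{\max}\le\tau$, then $\rho(m;d)\le\kappa m^2/(2\bar v)$.*

*(c) If $h\sim\mathcal N(0,x)$ and $d-x>-1/v_{\max}$, then $\mathbb E\psi(h;d)\le\Omega(d)-\Omega(d-x)$.*

*Proof.* The measure $\pi^{(d)}$ is again a Gaussian scale mixture. Hence $\psi(h;d)=f(h^2)$ with $f$ convex and increasing, and

$$\psi''(h;d)=2f'(h^2)+4h^2f''(h^2)\ge\psi''(0;d).$$

Differentiating the Legendre transform gives $\partial_d\rho(m;d)=\frac12[\psi''(h;d)-\psi''(0;d)]$, where $\psi'(h;d)=m$. This proves (a).

For (b),

$$\psi''(0;d)=\frac{\mathbb E_G\,v(1+dv)^{-3/2}}{\mathbb E_G(1+dv)^{-1/2}}\ge\frac{\bar v}{\kappa}.$$

Thus $\psi(h;d)\ge\bar vh^2/(2\kappa)$, and $\rho\le\psi^*\le\kappa m^2/(2\bar v)$.

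Part (c) is Jensen's inequality, since $\mathbb Ee^{\psi(h;d)}=e^{\Omega(d)-\Omega(d-x)}$. ∎

Now let $V=\mathrm{diag}(v_1,\dots,v_P)$ hold the true variances, and put

$$K=AVA^T,\quad B=I+K,\quad H=I-B^{-1},\quad \ell_j=a_j^TB^{-1}a_j\le d_j,\quad D=\mathbb E\,\mathrm{tr}H.$$

Given $y$ and $V$, the vector $A\beta$ has mean $Hy$ and covariance $H$. For any estimator $m$, therefore,

$$R(m)=D+\mathbb E\|Am-Hy\|^2,\qquad\text{and in particular}\quad D\le R_{\rm Bayes}. \tag{8}$$

The next lemma adapts the leave-one-out argument of Cohen et al. [4, Theorem 1]. Define $\chi_j(x)=\mathbb E_{v\sim G_j}[xv/(1+xv)]$.

**Lemma 2.** *$\sum_j\mathbb E\chi_j(\ell_j)\le D$ and $\sum_j\bar v_j\mathbb E\ell_j\le(1+\tau)D$.*

*Proof.* Let $\ell_j^-\ge\ell_j$ be the value of $\ell_j$ when $v_j$ is set to zero. It is independent of $v_j$. By the Sherman–Morrison formula,

$$\mathrm{tr}H=\sum_jv_j\ell_j=\sum_j\frac{v_j\ell_j^-}{1+v_j\ell_j^-}.$$

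Hence $D=\sum_j\mathbb E\chi_j(\ell_j^-)\ge\sum_j\mathbb E\chi_j(\ell_j)$. The second claim follows because $\chi_j(x)\ge\bar v_jx/(1+\tau)$ for $0\le x\le d_j$. ∎

For an estimator $\hat m$, write $\Delta=\mathbb EF(\hat m)-n/2$.

**Lemma 3.** *If $F(\hat m)\le F(m^{\rm init})$, then $\Delta\le(\kappa-1)D$. Also, ridge regression with prior variances $\bar v_j$ has risk at most $(2+\tau)D$.*

*Proof.* Let $\bar K=\mathbb EK$. For $x>0$, the quantity $T(x)=\mathrm{tr}[x\bar K(I+x\bar K)^{-1}]$ is the Bayes risk for estimating $\theta\sim\mathcal N(0,x\bar K)$ from $\theta+w$. For each fixed $V$, it is at most the risk of the linear rule $H$:

$$T(x)\le x\,\mathrm{tr}(B^{-1}\bar KB^{-1})+\mathrm{tr}H^2\le x\sum_j\bar v_j\ell_j+\mathrm{tr}H.$$

Averaging over $V$ gives $T(x)\le(1+x(1+\tau))D$. The risk of ridge regression with variances $\bar v_j$ is $T(1)$, which proves the second claim.

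By Lemma 1(b), $F(m^{\rm init})\le\frac12y^T(I+\bar K/\kappa)^{-1}y$. Since $y$ has covariance $I+\bar K$, it follows that $\Delta\le\frac12(\kappa-1)T(1/\kappa)\le(\kappa-1)D$. ∎

Finally, expanding the square shows that for every $r\in\mathbb R^n$,

$$F(m)=\tfrac12\|y-Am-r\|^2+\langle r,y\rangle-\tfrac12\|r\|^2-\sum_j\big[\langle a_j,r\rangle m_j-\rho_j(m_j)\big]. \tag{9}$$

## B Proof of Theorem 1

**The case $\tau\le1/2$.** Apply (9) with the oracle's residual $r=B^{-1}y$. Then $y-r=Hy$, $\mathbb E\langle r,y\rangle=n$, and $\mathbb E\|r\|^2=n-D$.

Given $V$, the variable $h_j=\langle a_j,r\rangle$ is $\mathcal N(0,\ell_j)$. Lemma 1(a) gives $\rho_j\ge\psi_j^*(\cdot\,;0)$, so $h_jm_j-\rho_j(m_j)\le\psi_j(h_j;0)$. By Lemma 1(c),

$$\mathbb E[\psi_j(h_j;0)\mid V]\le\log\mathbb E_{v\sim G_j}(1-\ell_jv)^{-1/2}\le\frac{\bar v_j\ell_j}{2(1-\tau)}.$$

Taking expectations in (9), and using (8) and Lemma 2, gives

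$$R(\hat m)\le2\Delta+\frac{1+\tau}{1-\tau}D. \tag{10}$$

For $\tau\le1/2$, we have $\kappa-1\le2\tau$ and $(1+\tau)/(1-\tau)\le1+4\tau$. Lemma 3 now gives $R(\hat m)\le(1+8\tau)D$, which proves both claims in this case.

**A reduction.** Let $\Pi$ be the projection onto the eigenvectors of $K$ with eigenvalue at least one. Then $\mathrm{rank}\,\Pi\le2\,\mathrm{tr}H$ and $I-\Pi\preceq2B^{-1}$. The matrix $A'=(I-\Pi)A$ therefore has columns $a_j'$ with

$$d_j':=\|a_j'\|^2\le\min\{d_j,2\ell_j\}.$$

Put $u(m)=A'(m-\beta)$. For $0<\eta\le1/2$, define

$$W_\eta=\sup_m\Big\{\langle w,u(m)\rangle-\frac{1-\eta}2\|u(m)\|^2-\sum_j\rho_j(m_j)\Big\}.$$

With $z=A(m-\beta)$, there is an identity

$$\frac\eta2\|z\|^2=F(m)-\tfrac12\|w\|^2+\Big\{\langle w,z\rangle-\frac{1-\eta}2\|z\|^2-\sum_j\rho_j(m_j)\Big\}.$$

The orthogonal splitting $z=\Pi z+u(m)$ bounds the term in braces by $\|\Pi w\|^2+W_\eta$. Hence

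$$R(\hat m)\le\frac2\eta\big(\Delta+2D+\mathbb EW_\eta\big). \tag{11}$$

To bound $W_\eta$, I condition on $(V,\beta)$, which fixes the map $u$.

**The case $\tau\ge1/2$.** Put $s_j=d_j/(2\tau)$, so that $s_jv\le1/2$ on the support of $G_j$. Define

$$\pi'=\bigotimes_j\pi_j^{(-s_j)},\qquad Z=\mathbb E_{b\sim\pi'}\exp\{\langle w,u(b)\rangle-\tfrac12\|u(b)\|^2\}.$$

Since $\mathbb E_wZ=1$, we have $\mathbb E_w\log Z\le0$. For a product distribution $q$ with mean $m$, the Gibbs inequality reads

$$\langle w,u(m)\rangle-\tfrac12\|u(m)\|^2-\sum_j\Big[\mathrm{KL}(q_j\|\pi_j^{(-s_j)})+\tfrac12d_j'\mathrm{Var}(q_j)\Big]\le\log Z.$$

By (6), the minimum of the $j$th bracket over factors with mean $m_j$ is

$$\rho(m_j;d_j'-s_j)-\tfrac12s_jm_j^2+\Omega_j(d_j'-s_j)-\Omega_j(-s_j).$$

The first term is at most $\rho_j(m_j)$ by Lemma 1(a). By concavity, the final difference is at most $d_j'\Omega_j'(-s_j)\le\sqrt2\,\bar v_jd_j'$. Thus, for all $m$,

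$$\langle w,u(m)\rangle-\tfrac12\|u(m)\|^2-\sum_j\rho_j(m_j)+\sum_j\frac{d_jm_j^2}{4\tau}\le\log Z+\sqrt2\sum_j\bar v_jd_j'. \tag{12}$$

Since $\rho_j(m)+d_jm^2/2=\psi_j^*(m;d_j)$, it is also true that

$$\langle w,u(m)\rangle-\sum_j\rho_j(m_j)-\sum_j\frac{d_jm_j^2}2\le\sum_j\psi_j(\langle a_j',w\rangle;d_j)-\langle w,A'\beta\rangle. \tag{13}$$

By Lemma 1(c) and the concavity of $\Omega_j$, the right side of (13) has conditional mean at most $\frac12\sum_j\bar v_jd_j'$.

Take $\eta=1/(1+2\tau)$, and add $1-\eta$ times (12) to $\eta$ times (13). The terms in $m_j^2$ cancel, so

$$\mathbb EW_\eta\le\sqrt2\sum_j\bar v_j\mathbb Ed_j'\le2\sqrt2(1+\tau)D.$$

Then (11) gives

$$R(\hat m)\le2(1+2\tau)\big(\Delta+2D+2\sqrt2(1+\tau)D\big). \tag{14}$$

By Lemma 3 and (8), this is at most $4(2+2\sqrt2)(1+\tau)\kappa D\le20(1+\tau)^{5/2}R_{\rm Bayes}$. ∎

## C Proof of Theorem 2

Write $L=\log(1/\varepsilon)$.

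### C.1 The upper bound

I use (11) with

$$\eta=\frac{\log(2+\tau)}{4\,(L+\log(2+\tau))}\le\frac14.$$

The idea is to replace $m$ by a random sparse vector, as in Maurey's method [11], while sampling short columns less often. Condition on $(V,\beta)$ and put

$$\lambda=(1-\eta)^2,\qquad\nu_j=\min\{1,d_j'\},\qquad\omega=(e\tilde\varepsilon)^\lambda.$$

For $S\subseteq\{1,\dots,P\}$, let $g_S$ be the supremum of $\langle w,u(b)\rangle-\frac{1-\eta}2\|u(b)\|^2$ over vectors $b$ supported on $S$. Let $\Pi_S$ project onto $\mathrm{span}\{a_j':j\in S\}$, and let $z_S=(I-\Pi_S)A'\beta$. Then

$$g_S=\frac{\|\Pi_Sw\|^2}{2(1-\eta)}-\langle w,z_S\rangle-\frac{1-\eta}2\|z_S\|^2.$$

The first two terms are independent and $\lambda\le1-\eta$, so $\mathbb E_we^{\lambda g_S}\le\eta^{-|S|/2}$. Consequently $Z=\sum_Se^{\lambda g_S}\prod_{j\in S}(\omega\nu_j)$ satisfies

$$\mathbb E_w\log Z\le\log\prod_j(1+\omega\nu_j\eta^{-1/2})\le\omega\,\eta^{-1/2}\sum_j\nu_j. \tag{15}$$

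Fix $m$, and let $\alpha_j$ attain the minimum in (3) at $m_j$. Include each $j$ in $S$ independently with probability $\nu_j\alpha_j$. Put $b_j=m_j/(\nu_j\alpha_j)$ for $j\in S$ and $b_j=0$ otherwise. If $\nu_j\alpha_j=0$ then $a_j'm_j=0$, so $\mathbb E_Su(b)=u(m)$. Considering $d_j'\le1$ and $1<d_j'\le\tau$ separately gives

$$d_j'\mathrm{Var}(b_j)\le\frac{1+\tau(1-\alpha_j)}{\alpha_j}\,m_j^2.$$

It follows that

$$\langle w,u(m)\rangle-\frac{1-\eta}2\|u(m)\|^2-\sum_j\rho(m_j)\le\mathbb E_Sg_S-\sum_j\mathrm{kl}(\alpha_j\|\tilde\varepsilon).$$

Apply the Gibbs inequality to the law of $S$, and discard the nonpositive terms $(1-\nu_j\alpha_j)\log(1-\nu_j\alpha_j)$:

$$\begin{aligned}\lambda\mathbb E_Sg_S-\log Z&\le\sum_j\nu_j\alpha_j\log\frac{\alpha_j}{\omega}\\&\le\lambda\sum_j\nu_j\alpha_j\log\frac{\alpha_j}{e\tilde\varepsilon}\ \le\ \lambda\sum_j\mathrm{kl}(\alpha_j\|\tilde\varepsilon).\end{aligned}$$

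The last step uses $\nu_j\le1$ and $\mathrm{kl}(\alpha\|\tilde\varepsilon)\ge\max\{0,\alpha\log(\alpha/(e\tilde\varepsilon))\}$. Hence $W_\eta\le\lambda^{-1}\log Z$.

The choice of $\eta$ gives $\tilde\varepsilon^{-2\eta}\le\sqrt{2+\tau}$, so $\omega\le8\varepsilon$. Also $\nu_j\le3\ell_j/(1+\ell_j)$, so Lemma 2 gives $\varepsilon\sum_j\mathbb E\nu_j\le3D$. By (15), $\mathbb EW_\eta\le C\eta^{-1/2}D$.

If $L/\log(2+\tau)\le\tau$, then $\Phi=1/(4\eta)$ and I use this bound in (11). Otherwise $\Phi=1+\tau$ and I use (10) or (14). In either case,

$$R(\hat m)\le C\Phi\big(\max\{\Delta,0\}+\Phi D\big). \tag{16}$$

Lemma 3 and $\Phi\le\kappa$ now give $R(\hat m)\le C\kappa\Phi R_{\rm Bayes}$.

A global maximizer also satisfies $F(\hat m)\le F(\beta)$. Taking $\alpha=1$ in (3) at each nonzero $\beta_j$ gives $\Delta\le\varepsilon P(\log(1/\tilde\varepsilon)+1/2)$. Since $D\le\mathbb E\,\mathrm{rank}K\le\varepsilon P$ and $\Phi\le C\log((2+\tau)/\varepsilon)$, inequality (16) implies (5).

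### C.2 The lower bound from over-shrinkage

For later use, consider any penalty of the form

$$\rho(m)=\min_{0\le\alpha\le1}\Big\{g(\alpha)+\frac{m^2}{2v(\alpha)}\Big\}, \tag{17}$$

where $g$ and $v$ are continuous and nonnegative, $\min g=0$, and $v_*=\max\{v(\alpha):g(\alpha)=0\}>0$. Then

$$\rho(m)\le\frac{m^2}{2v_*},\qquad\rho^*(h)=\max_\alpha\{\tfrac12v(\alpha)h^2-g(\alpha)\}=\tfrac12v_*h^2+o(h^2)\quad\text{as }h\to0. \tag{18}$$

The expansion holds because the maximizing values of $\alpha$ can accumulate only at zeros of $g$.

Put $\kappa_*=\varepsilon/v_*$. For the penalty (3),

$$\kappa_*=\big(\varepsilon+(1-\varepsilon)\sqrt{1+\tau}\big)\big(1+\tau(1-\tilde\varepsilon)\big)\in[\kappa/4,\kappa].$$

Fix $k\ge1$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. The *block design* $A_1$ consists of $M$ copies of each of the $2k$ vectors

$$\sqrt{\tau-\gamma^2}\,e_0\pm\gamma e_i,\qquad1\le i\le k,\qquad\gamma^2=\frac1{2Mv_*}.$$

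I let $M\to\infty$ with everything else fixed. Each column has squared norm $\tau$, and

$$v_*A_1A_1^T=\mathrm{diag}(\mu,I_k),\qquad\mu=2kMv_*\tau-k.$$

Write $y=(y_0,y_E)$. Then $y_0=O_p(\sqrt M)$, and by the central limit theorem $y_E$ converges in law to $\mathcal N(0,(1+\kappa_*)I_k)$. Ridge regression with variance $v_*$ has residual and minimum objective value

$$r=\Big(\frac{y_0}{1+\mu},\frac{y_E}2\Big),\qquad F_0=\frac{y_0^2}{2(1+\mu)}+\frac{\|y_E\|^2}4.$$

The vector $h=A_1^Tr$ has $\|h\|_\infty=O_p(M^{-1/2})$ and $\|h\|^2=O_p(1)$. Moreover, $\langle r,y\rangle=\|r\|^2+v_*\|h\|^2=2F_0$. Therefore (18) gives

$$\langle r,y\rangle-\tfrac12\|r\|^2-\sum_j\rho^*(h_j)=F_0-o_p(1). \tag{19}$$

Now take $k=1$. By (18), a global minimizer has $F(\hat m)\le F_0$. Then (9) and (19) force $A_1\hat m=y-r+o_p(1)$. The $e_1$ component of $A_1(\hat m-\beta)$ is thus $\frac12(w_1-(A_1\beta)_1)+o_p(1)$, which converges in law to $\mathcal N(0,(1+\kappa_*)/4)$. Since $R_{\rm Bayes}\le2$, Fatou's lemma gives

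$$\liminf_{M\to\infty}\frac{R(\hat m)}{R_{\rm Bayes}}\ge\frac{1+\kappa_*}8. \tag{20}$$

This is the example of Section 2, where $\kappa_*>95$. For the statement there about divergences, (6) shows that the KL divergence to the posterior equals $F(\hat m)+P\,\Omega(\tau)+\log\mathbb E_\pi e^{-\|y-A_1b\|^2/2}$. The first term is nonnegative. The last has mean at least $-O(\log M)$, by the Gaussian bound on the entropy of $y$.

### C.3 The lower bound from null variants

Since $\Gamma\ge1$, I may assume that $\tau$ exceeds a large universal constant. Put

$$k=\lceil\log\tau+L/\tau\rceil.$$

Then $\Phi\le1+3L/k$, $\tau\le e^k$, $L\le e^{2k}$, and $\kappa_*\le e^{2k}$. If $L<45000k$, then $\Phi$ is bounded and (20) suffices. So assume $L\ge45000k$.

**The design.** Define

$$c=\sqrt{\tau/2},\quad s=\lfloor\kappa_*/288\rfloor,\quad t=\sqrt{2L-14k},\quad\zeta=\frac{c\sqrt{\kappa_*}}{2st},\quad N=\lfloor e^{L-3k}\rfloor.$$

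For large $\tau$ these satisfy $s\ge\kappa_*/300$, $t\ge\sqrt L$, and $k\zeta^2\le c^2$. For each $\xi\in\{\pm1\}^k$, add to the block design $N$ *decoy* columns

$$a_j=\sqrt{c^2-k\zeta^2}\;e_0+\zeta\sum_{i=1}^k\xi_ie_i+cf_j.$$

Each decoy has its own new unit coordinate vector $f_j$, and I write $w_j$ for the noise in that coordinate. All columns have squared norm $\tau$.

There are at most $e^{L-2k}$ decoys. Estimating $A\beta$ by $(y_0,y_E,0)$ shows that

$$R_{\rm Bayes}\le k+1+c^2e^{-2k}\le k+2. \tag{21}$$

**A likely event.** Put

$$\varphi(x)=\tilde\varepsilon\,e^{k+2x^2/5}+\tilde\varepsilon\exp\Big\{\frac{\tau x^2}{2(2+\tau)}\Big\}.$$

Consider the following conditions, in which $j$ ranges over decoys.

1. Every decoy has $\beta_j=0$.
2. $\frac12k\sqrt{\kappa_*}\le\|y_E\|_1\le k\sqrt{\kappa_*}$.
3. At least $s$ decoys with $\xi=\mathrm{sign}(y_E)$ have $w_j\ge t$.
4. $\max_j|w_j|\le\sqrt{2L}$ and $\sum_j\varphi(w_j)\le1$.

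Condition 1 fails with probability at most $e^{-2k}$. Given condition 1, the vector $(y_0,y_E)$ is distributed as in C.2 and is independent of the $w_j$. By Chebyshev's inequality, the limiting probability that condition 2 fails is $O(1/k)$.

The count in condition 3 is binomial with mean at least $Ne^{-t^2/2}/(6t)\ge e^{3k}/17$, while $s\le e^{2k}$. So it fails with probability $O(e^{-3k})$.

For condition 4, note that $\mathbb E\varphi(w_j)\le\varepsilon(\sqrt5e^k+2)$. A union bound and Markov's inequality bound its failure probability by $O(e^{-k})$.

Since $k\ge\log\tau$ is large, all four conditions hold with probability at least $3/4$ for large $M$. I work on this event.

**Using decoys improves the objective.** Give coefficient $t/c$ to $s$ of the decoys in condition 3, and zero to all other decoys. Each chosen decoy changes the loss in its own coordinate, plus its penalty, by at most

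$$-\frac{t^2}2+\log\frac1{\tilde\varepsilon}+\frac{t^2}\tau\le7k+\log\tau+\frac{2L}\tau\le9k.$$

The total change is at most $9ks\le k\kappa_*/32$.

Together, these decoys subtract $\frac12\sqrt{\kappa_*}\,\mathrm{sign}(y_E)$ from $y_E$. By condition 2, this lowers $\|y_E\|^2/4$ by at least $k\kappa_*/8-k\kappa_*/16$. They shift $y_0$ by an amount independent of $M$, which changes $F_0$ by $o_p(1)$. Fitting the block coefficients to what remains by ridge regression, and using (18), gives

$$F(\hat m)\le F_0+\tfrac12\sum_jw_j^2-\frac{k\kappa_*}{32}+o_p(1). \tag{22}$$

**Any such improvement causes a large error.** Let $r$ be as in C.2, extended by zeros, and put $\delta=150k/\sqrt L$. Since $r_0=o_p(1)$, outside an event of vanishing probability every decoy satisfies

$$|\langle a_j,r\rangle|\le\zeta k\sqrt{\kappa_*}\le c\delta.$$

Expand the square as in (9) in the first $k+1$ coordinates only, and use (19) for the block columns. With $u_j=c|\hat m_j|$, this yields

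$$F(\hat m)\ge F_0+\tfrac12\sum_jw_j^2-\sum_j\Big[(|w_j|+\delta)u_j-\tfrac12u_j^2-\rho(u_j/c)\Big]-o_p(1). \tag{23}$$

I claim that for $|x|\le\sqrt{2L}$, $u\ge0$, and $\alpha\in[0,1]$,

$$(|x|+\delta)u-\frac{u^2}2-\frac{1+\tau(1-\alpha)}{\tau\alpha}u^2-\mathrm{kl}(\alpha\|\tilde\varepsilon)\le\varphi(x)+\frac{2400k}L\,u^2. \tag{24}$$

There are three cases.

- Suppose $\alpha\le1/4$. The quadratic terms are at most $-3u^2/(4\alpha)$, so the left side is at most $\alpha(|x|+\delta)^2/3-\mathrm{kl}(\alpha\|\tilde\varepsilon)$. Since $(|x|+\delta)^2/3\le2x^2/5+2\delta^2$ and $2\delta^2\le k$, inequality (7) bounds this by the first term of $\varphi(x)$.

- Suppose $\alpha>1/4$ and $u\le\sqrt L/16$. Then $(|x|+\delta)u\le L/8\le L/4-\log2\le\mathrm{kl}(\alpha\|\tilde\varepsilon)$, so the left side is nonpositive.

- Suppose $\alpha>1/4$ and $u>\sqrt L/16$. Then $\delta u\le2400ku^2/L$. The quadratic terms are at most $-(2+\tau)u^2/(2\tau\alpha)$. Maximizing the terms other than $\delta u$ over $u$, and applying (7), bounds them by the second term of $\varphi(x)$.

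This proves (24). By (3), each bracket in (23) is the maximum over $\alpha$ of the left side of (24). Comparing (22) with (23), and using condition 4, gives

$$\frac{2400k}L\sum_ju_j^2\ge\frac{k\kappa_*}{32}-1-o_p(1).$$

By condition 1, $\sum_ju_j^2\le\|A(\hat m-\beta)\|^2$. For large $M$, the prediction error is therefore at least $\kappa_*L/C$ with probability at least $1/2$. Together with (21), this gives

$$\Gamma(\tau,\varepsilon)\ge\frac{\kappa_*L}{2C(k+2)}.$$

Since $\kappa_*\ge\kappa/4$ and $\Phi\le4L/k$, the lower bound follows. ∎

## D Proof of Theorem 3

Give a coefficient the factor $\mathcal N(m,s^2)$ and its indicator the factor $\mathrm{Bernoulli}(\alpha)$. The optimal variance is $s^2=1/(\tau+1/v(\alpha))$, where

$$\frac1{v(\alpha)}=\frac{1-\alpha}{\sigma_0^2}+\alpha.$$

The resulting penalty has the form (17), with $g=g_0-\min g_0$ and

$$g_0(\alpha)=\mathrm{kl}(\alpha\|\varepsilon)+\tfrac12\log\Big(\tau+\frac1{v(\alpha)}\Big)+\frac{1-\alpha}2\log\sigma_0^2.$$

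As $\sigma_0^2\downarrow0$, we have $g_0(0)\to-\log(1-\varepsilon)$. I show that no $\alpha\ge1/2$ minimizes $g_0$ when $\sigma_0^2$ is small.

By concavity of the logarithm, $g_0(\alpha)\ge\mathrm{kl}(\alpha\|\varepsilon)+\frac\alpha2\log(1+\tau)$. This lower bound is continuous and does not depend on $\sigma_0^2$. At $\alpha=1$ it strictly exceeds $-\log(1-\varepsilon)$, because $\varepsilon\le1/2$ and $\tau>0$. So for some fixed $\delta\in(0,1/2)$ and all small $\sigma_0^2$, there is no minimizer in $[1-\delta,1]$.

On $[1/2,1-\delta]$, we have $g_0(\alpha)\ge\frac12\log\delta+\frac14\log(1/\sigma_0^2)$, which diverges.

Hence $v_*\le2\sigma_0^2$ for small $\sigma_0^2$. By (20), the price is at least $\varepsilon/(16\sigma_0^2)$. ∎

## E Proof of Theorem 4

Define $B$, $H$ and $\ell_j$ from the pilot variances. These have the same law as the true variances, so $D$ and Lemma 2 are unchanged. Put $U(b)=B^{-1/2}A(b-\beta)$ and $\tilde w=B^{-1/2}w$. Since $A(m^{\rm w}-\beta)=Hw+B^{-1/2}U(\hat m)$,

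$$R(m^{\rm w})\le2D+2\,\mathbb E\|U(\hat m)\|^2. \tag{25}$$

The next step is the standard argument for tempered VI [1, 16]. Up to a term free of $q$, the negative working ELBo is

$$J(q)=\tfrac14\mathbb E_q\|U\|^2-\tfrac12\langle\tilde w,\mathbb E_qU\rangle+\mathrm{KL}(q\|\pi).$$

Let $Z=\mathbb E_\pi\exp\{\frac12\langle\tilde w,U\rangle-\frac18\|U\|^2\}$. The covariance of $\tilde w$ is at most $I$, so $\mathbb E_wZ\le1$. The Gibbs inequality gives $\frac18\mathbb E_q\|U\|^2\le J(q)+\log Z$ for every $q$. By Jensen's inequality and optimality, $\mathbb E\|U(\hat m)\|^2\le8\,\mathbb EJ(q^\circ)$ for any random product distribution $q^\circ$.

Let $q_j^\circ$ be the posterior of $\beta_j$ given an artificial observation $\sqrt{\ell_j}\beta_j+\xi_j$, where the $\xi_j$ are fresh standard normal variables. Write $I_j(x)$ and $\mathrm{mmse}_j(x)$ for the mutual information and minimum mean squared error of the channel $\sqrt x\beta_j+\xi_j$.

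Given the pilot variances, draw $b\sim q^\circ$. The differences $b_j-\beta_j$ are independent of one another and of $w$. They are centered, with variances $2\,\mathrm{mmse}_j(\ell_j)$. The expected divergence of $q_j^\circ$ from $\pi_j$ is $I_j(\ell_j)$. Therefore

$$\mathbb EJ(q^\circ)=\sum_j\mathbb E\big[\tfrac12\ell_j\,\mathrm{mmse}_j(\ell_j)+I_j(\ell_j)\big]\le2\sum_j\mathbb EI_j(\ell_j).$$

The inequality uses the identity $I_j'=\mathrm{mmse}_j/2$, valid for any input with finite variance [6], and the fact that $\mathrm{mmse}_j$ is nonincreasing.

It remains to compare $I_j(x)$ with $\chi_j(x)$ for $0\le x\le d_j$. The Gaussian capacity bound gives

$$I_j(x)\le\tfrac12x\bar v_j\le\tfrac12(1+\tau)\chi_j(x).$$

For a second bound, reveal a label that records $v_j$ when $xv_j>1$ and is blank otherwise. Let $p=\Pr(xv_j>1)$. The label has entropy at most $p(1+\log(1/\varepsilon))$. Applying the capacity bound given the label yields

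$$\begin{aligned}I_j(x)&\le p\Big(1+\log\frac1\varepsilon+\tfrac12\log(1+\tau)\Big)+\tfrac12\mathbb E[xv_j;\ xv_j\le1]\\&\le\Big(2+2\log\frac1\varepsilon+\log(1+\tau)\Big)\chi_j(x).\end{aligned}$$

Combining these bounds with (25) and Lemma 2 gives

$$R(m^{\rm w})\le\Big(2+32\min\Big\{\frac{1+\tau}2,\ 2+2\log\frac1\varepsilon+\log(1+\tau)\Big\}\Big)D.$$

Since $D\le R_{\rm Bayes}$, the theorem follows. ∎
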